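# A Short Proof of Uniqueness for Nonlinear and Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simsek, Ozdaglar and Acemoglu proved that a mixed complementarity problem with a continuous function on a bounded rectangle has exactly one solution if, at every solution, the function is continuously differentiable and its Jacobian satisfies a partial P-matrix condition. Under a boundary condition, they proved the same for the nonlinear complementarity problem. We give a short proof of both theorems from one determinant expansion and one straight-line homotopy. It treats degenerate and nondegenerate solutions alike, and uses neither a local invertibility theorem nor the removal of degeneracy. Differentiability at the solutions suffices in place of continuous differentiability. The only topological step is a standard count of zeros, which we also prove by calculus.

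## 1 Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the *nonlinear complementarity problem (NCP)* asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Given a rectangle $M=[a,b]\subset\mathbb R^n$ with $a<b$ and a continuous function $F:M\to\mathbb R^n$, the *mixed complementarity problem (MCP)* asks for $x\in M$ such that, for every $i$,

$$F_i(x)>0\ \Rightarrow\ x_i=a_i,\qquad\qquad F_i(x)<0\ \Rightarrow\ x_i=b_i. \tag{2}$$

The solution sets are written $\mathrm{NCP}(F)$ and $\mathrm{MCP}(F,M)$. A solution is *degenerate* if $F_i(x)=0$ for some coordinate $x_i$ that lies at a bound. Strict complementarity means that this does not happen.

Classical uniqueness theorems either impose P-matrix conditions on the whole domain (see [3]), or impose determinant conditions at the solutions together with strict complementarity (Saigal-Simon [13], Kolstad-Mathiesen [7]). Simsek-Ozdaglar-Acemoglu [14] showed that conditions at the solutions suffice even without strict complementarity. We know of two routes to their result.

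The first is that of [14]. It derives local univalence properties from partial P-matrices. It then perturbs $F$ to remove the degenerate coordinates one at a time, checking at each step that no solution is created. Finally, it applies the generalized Poincaré-Hopf theorem of [15].

The second goes through degree theory, whose use in complementarity problems is well established (see Gowda [5], Gowda-Pang [6] and Facchinei-Pang [3]). For continuously differentiable $F$, the condition of [14] gives strong regularity in the sense of Robinson [10]. The normal map [11] is then locally invertible at each zero, and one adds up the local indices. The closest work to ours is the later paper of Simsek-Ozdaglar-Acemoglu [16]. It proves an index formula for degenerate solutions of variational inequalities whose normal map is locally injective, and identifies the index with that of the normal map.

In this paper, we show that the local theory on which both routes rest can be omitted. Instead of comparing two arbitrary points near a solution, we compare one point with the solution itself. The resulting secant matrices of the normal map lie, to first order, in a convex set on which the determinant is an average of the minors assumed positive. This shows at once that the solution is isolated and has index $+1$. No Schur complement, theory of the linear complementarity problem, or perturbation of $F$ is needed. The argument even applies when the normal map is not locally injective (Example 2).

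The individual tools are known. Chen-Xiang [2] use diagonal secant matrices to obtain error bounds for linear complementarity problems. The nonsingularity of the resulting matrices in the P-matrix case appears in Gabriel-Moré [4]. Counting zeros by homotopy is standard. Our calculus proof of the count uses the change of variables formula of Báez-Duarte [1] and Lax [8], which we derive by the polynomial argument of Milnor [9] and Rogers [12]. Our contribution is to combine these tools into a direct proof of the theorems of [14].

Section 2 states the theorems, Section 3 contains two lemmas, and Section 4 gives the proofs. Section 4.3, which is optional, removes the use of degree theory. Section 5 has two examples.

We write $\|\cdot\|$ for the Euclidean norm, $E$ for the identity matrix and $e_i$ for its columns. Vector inequalities are componentwise. The principal submatrix of $A$ indexed by $J$ is $A|_J$, with $\det(A|_\emptyset)=1$. We call $F$ differentiable at $x$, with Jacobian $\nabla F(x)$, if

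$$F(y)=F(x)+\nabla F(x)(y-x)+o(\|y-x\|)$$

as $y\to x$ within the domain of $F$. Thus $F$ need not be extended beyond its domain.

## 2 Uniqueness Results for the NCP and the MCP

For a solution $x$ of either problem, let

$$I^{NB}(x)=\{i\mid a_i<x_i<b_i\},\qquad I^F(x)=\{i\mid F_i(x)=0\},$$

where $a_i=0$ and $b_i=\infty$ for the NCP. Note that $I^{NB}(x)\subset I^F(x)$. Both theorems use the following assumption.

**Assumption SND (Strong Non-degeneracy):** At every solution $x$, the function $F$ is differentiable and

$$\det(\nabla F(x)|_J)>0\qquad\text{whenever } I^{NB}(x)\subset J\subset I^F(x).$$

In the terminology of [14], $\nabla F(x)|_{I^F(x)}$ is a *partial P-matrix* with respect to $I^{NB}(x)$. The corresponding assumptions in [14] also require continuous differentiability near each solution. The two theorems below therefore contain Theorems 2 and 4 of [14], respectively.

### 2.1 Uniqueness for the NCP

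Since the orthant is unbounded, we also need the boundary condition of [14].

**Assumption WBC (Weak Boundary Condition):** For some compact $C\subset\mathbb R^n_+$, every $x\in\mathbb R^n_+\setminus C$ admits a point $y\in C$ and an index $i$ with $(y_i-x_i)F_i(x)<0$.

**Theorem 1** If $F:\mathbb R^n_+\to\mathbb R^n$ is continuous and satisfies Assumptions WBC and SND, then $\mathrm{NCP}(F)$ has exactly one element.

### 2.2 Uniqueness for the MCP

**Theorem 2** Let $M=[a,b]$ with $a,b\in\mathbb R^n$ and $a<b$. If $F:M\to\mathbb R^n$ is continuous and satisfies Assumption SND, then $\mathrm{MCP}(F,M)$ has exactly one element.

## 3 Partial P-Matrices and a Count of Zeros

For $I\subset K\subset\{1,\dots,n\}$, define the nonempty compact convex set

$$\mathcal D(I,K)=\big\{\operatorname{diag}(d)\ \big|\ d\in[0,1]^n,\ \ d_i=1\text{ for }i\in I,\ \ d_i=0\text{ for }i\notin K\big\}.$$

**Lemma 1** For any $n\times n$ matrix $A$ and any $D\in\mathcal D(I,K)$, the number $\det(AD+E-D)$ is a convex combination of the minors $\det(A|_J)$ with $I\subset J\subset K$.

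**Proof.** Column $i$ of $AD+E-D$ is $d_iAe_i+(1-d_i)e_i$. Expanding in every column gives

$$\det(AD+E-D)=\sum_{J\subset\{1,\dots,n\}}\ \prod_{i\in J}d_i\prod_{i\notin J}(1-d_i)\ \det(A|_J).$$

The weights are nonnegative, sum to $1$, and vanish unless $I\subset J\subset K$. **Q.E.D.**

For the next lemma we recall three basic properties of the Brouwer degree (see [3, Section 2.1]). Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\Phi$ be continuous on $\overline\Omega$ with no zero on $\partial\Omega$.

- The integer $\deg(\Phi,\Omega)$ is constant along homotopies that have no zero on $\partial\Omega$.
- It is additive over disjoint open subsets of $\Omega$ that together contain all zeros, and is $0$ if there are no zeros.
- It equals $\operatorname{sign}\det L$ if $\Phi(z)=L(z-p)$ with $L$ nonsingular and $p\in\Omega$.

**Lemma 2** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous, with $\Phi(z)-z$ bounded. Suppose that for each zero $p$ of $\Phi$ there is a nonsingular matrix $L_p$ such that, for all $z\ne p$ in some neighborhood of $p$,

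$$(1-t)\Phi(z)+tL_p(z-p)\ne0\qquad\text{for all }t\in[0,1]. \tag{3}$$

Then $\Phi$ has finitely many zeros, and $\sum_p\operatorname{sign}\det L_p=1$.

**Proof.** The zero set is compact, and it is discrete by (3) with $t=0$. Hence it is finite. Choose open balls $B_p$ centered at the zeros, with disjoint closures, such that (3) holds on $\overline{B_p}\setminus\{p\}$. Let $B$ be an open ball centered at $0$ that contains these closures and has radius greater than $\sup_z\|\Phi(z)-z\|$. Then

$$(1-t)\Phi(z)+tz\ne0\qquad\text{for all }z\notin B,\ t\in[0,1]. \tag{4}$$

The homotopies (4) and (3) give

$$1=\deg(\Phi,B)=\sum_p\deg(\Phi,B_p)=\sum_p\operatorname{sign}\det L_p.\qquad\textbf{Q.E.D.}$$

## 4 Proofs of the Uniqueness Results

We prove Theorem 2 first and deduce Theorem 1 by truncation.

### 4.1 Proof of Theorem 2

Let $\Pi$ be the projection onto $M$, so that $\Pi_i(z)=\min\{b_i,\max\{a_i,z_i\}\}$. The normal map

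$$\Phi(z)=F(\Pi(z))+z-\Pi(z)$$

is continuous, and $\Phi(z)-z$ is bounded. Condition (2) says that $x=\Pi(x-F(x))$. Hence $p\mapsto\Pi(p)$ is a bijection from the zeros of $\Phi$ to $\mathrm{MCP}(F,M)$, with inverse $x\mapsto x-F(x)$. By Lemma 2, it suffices to verify (3) at each zero $p$ with $\det L_p>0$.

Fix $p$, and put

$$x=\Pi(p),\qquad \mathcal D=\mathcal D\big(I^{NB}(x),I^F(x)\big),\qquad L(D)=\nabla F(x)D+E-D.$$

Lemma 1 and Assumption SND give $\det L(D)>0$ for all $D\in\mathcal D$. Since $\mathcal D$ is compact, there is $c>0$ with

$$\|L(D)h\|\ge c\|h\|\qquad\text{for all }D\in\mathcal D,\ h\in\mathbb R^n. \tag{5}$$

Each $\Pi_i$ is a nondecreasing 1-Lipschitz function of $z_i$, so $\Pi_i(p+h)-x_i=d_ih_i$ for some $d_i\in[0,1]$. Recall that $p=x-F(x)$.

- If $i\in I^{NB}(x)$, then $p_i=x_i\in(a_i,b_i)$, so we may take $d_i=1$ for small $h$.
- If $i\notin I^F(x)$, then $p_i\ne\Pi_i(p)$. Hence $p_i\notin[a_i,b_i]$, and we may take $d_i=0$ for small $h$.

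Thus, for small $h$, we have $\Pi(p+h)=x+D_hh$ with $D_h\in\mathcal D$. Since $\Phi(p)=0$ and $\|D_hh\|\le\|h\|$,

$$\Phi(p+h)=F(x+D_hh)-F(x)+h-D_hh=L(D_h)h+r(h),\qquad r(h)=o(\|h\|).$$

Choose any $D^*\in\mathcal D$ and set $L_p=L(D^*)$, so that $\det L_p>0$. Since $L(D)$ is affine in $D$,

$$(1-t)\Phi(p+h)+tL_ph=L\big((1-t)D_h+tD^*\big)h+(1-t)r(h).$$

By (5) and the convexity of $\mathcal D$, the right side has norm at least $c\|h\|-\|r(h)\|$ for every $t\in[0,1]$. This is positive for all small $h\ne0$, which proves (3). **Q.E.D.**

**Remark.** Suppose that the minors in Assumption SND are only required to be nonzero and to have a common sign $\sigma(x)$ at each solution $x$. The same proof shows that the solutions are finite in number and that $\sum_x\sigma(x)=1$. Under strict complementarity there is just one such minor. We therefore also recover the index formula that [14, Theorem 3] takes from [15].

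### 4.2 Proof of Theorem 1

Choose $b>0$ with $y<b$ for all $y\in C$, and let $M=[0,b]$. If $x$ belongs to $\mathrm{NCP}(F)$ or to $\mathrm{MCP}(F,M)$, then (1) or (2) gives $(y_i-x_i)F_i(x)\ge0$ for all $y\in C$ and all $i$. Assumption WBC then forces $x\in C$, so $x<b$.

At points with $0\le x<b$, conditions (1) and (2) are equivalent, and the two problems have the same index sets $I^{NB}(x)$ and $I^F(x)$. Hence $\mathrm{NCP}(F)=\mathrm{MCP}(F,M)$, and this MCP satisfies Assumption SND. Theorem 2 applies. **Q.E.D.**

### 4.3 Lemma 2 Without Degree Theory

The proofs above are complete. We now replace their one use of the degree, in the last line of the proof of Lemma 2, by an integral. Keep the balls $B_p$ and $B$ from that proof.

*Step 1: smoothing.* Choose smooth functions $\chi_p,\chi_\infty:\mathbb R^n\to[0,1]$ as follows. The function $\chi_p$ is $1$ near $p$ and $0$ outside $B_p$. The function $\chi_\infty$ is $0$ on $B$ and $1$ outside a closed ball $Q\supset B$. Then $\chi=1-\chi_\infty-\sum_p\chi_p$ has compact support $S\subset Q$, which contains no zero of $\Phi$. By (3) and (4), the map

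$$z\ \mapsto\ \chi(z)\Phi(z)+\chi_\infty(z)z+\sum_p\chi_p(z)L_p(z-p)$$

has the same zeros as $\Phi$. Its norm is therefore at least some $\delta>0$ on $S$. In this formula, replace $\Phi$ by a polynomial map that differs from it by less than $\delta$ on $S$. The result is a smooth map $H$ with the same zeros, equal to $L_p(z-p)$ near each $p$ and to $z$ outside $Q$.

*Step 2: change of variables.* We claim that every continuous $\rho:\mathbb R^n\to\mathbb R$ satisfies

$$\int_Q\rho(H(z))\det\nabla H(z)\,dz=\int_Q\rho(z)\,dz. \tag{6}$$

Put $H_t(z)=z+t(H(z)-z)$. The map $H(z)-z$ is smooth with compact support, hence Lipschitz. For small $t>0$, the contraction principle and the inverse function theorem show that $H_t$ is a diffeomorphism of $\mathbb R^n$ with $\det\nabla H_t>0$. It fixes all points outside $Q$, so it maps $Q$ onto $Q$. The ordinary change of variables formula then gives (6) with $H_t$ in place of $H$.

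If $\rho$ is a polynomial, the left side of this identity is a polynomial in $t$, so the identity also holds at $t=1$. Uniform approximation by polynomials on $Q\cup H(Q)$ gives (6) for every continuous $\rho$.

*Step 3: counting.* Choose disjoint open neighborhoods $V_p\subset Q$ of the zeros on which $H(z)=L_p(z-p)$. Take a continuous $\rho$ with integral $1$. Let its support be so close to $0$ that it lies in $Q$ and in every $L_p(V_p-p)$, and misses the compact set $H(Q\setminus\bigcup_pV_p)$. The right side of (6) is $1$. On the left side, each $V_p$ contributes $\operatorname{sign}\det L_p$ by a linear substitution, and the rest of $Q$ contributes $0$. **Q.E.D.**

## 5 Examples

### 5.1 The Role of the Minors

**Example 1** Let $M=[-1,1]\times[0,\beta]$ with $0<\beta\le1$, and let

$$F(x)=(x_1+2x_2,\ -x_1-x_2).$$

Condition (2) for $i=1$ gives $x_1=\max\{-2x_2,-1\}$, and then $F_2(x)=\min\{x_2,1-x_2\}$.

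If $\beta<1$, the origin is the only solution. It is degenerate, with $I^{NB}=\{1\}$ and $I^F=\{1,2\}$. Both relevant minors equal $1$, so Assumption SND holds although $\nabla F$ is not a P-matrix. The matrices in the proof are

$$L(\operatorname{diag}(1,d))=\begin{pmatrix}1&2d\\-1&1-2d\end{pmatrix},\qquad 0\le d\le1,$$

and all have determinant $1$.

If $\beta=1$, there is a second solution $(-1,1)$, with $I^{NB}=\emptyset$ and $I^F=\{2\}$. Its two minors are $1$ and $-1$. Thus positivity of the minor for $J=I^{NB}(x)$ alone, at every solution, does not imply uniqueness.

### 5.2 A Normal Map That Is Not Locally Injective

**Example 2** Let $n=1$, $F(0)=0$, and $F(x)=x+2x^2\sin(1/x)$ for $x>0$. The sine can be negative only when $x<1/\pi$, so $F(x)>0$ for all $x>0$. Hence Assumption WBC holds with $C=\{0\}$, and the only solution of the NCP is the degenerate solution $0$. Since $F'(0)=1$, Assumption SND holds.

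However, $F'(1/(2\pi k))=-1$ for every integer $k\ge1$. The normal map for $M=[0,1]$ agrees with $F$ on $M$, so it is not monotone, and hence not injective, on any neighborhood of its zero. The hypotheses of Theorems 1 and 2 therefore do not imply local invertibility of the normal map.
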